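# Anomalous endgame exponents in election interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A foreign power that cares only about who wins an election has most reason to interfere when the race is tied and the vote is near. We determine how this endgame unfolds in the differential game of Dewhurst, Danforth, and Dodds, for final costs that jump at a tie and are otherwise Lipschitz. We study *regular* equilibria, whose policies differ by a bounded amount from those of a scale-invariant equilibrium. When the latter exists, a regular equilibrium exists for short horizons, and for all horizons if the final costs are step functions. In every regular equilibrium, one exponent $\mu$, the ground state energy of a Schrödinger operator, governs both the arms race and the closeness of the result. The margin of victory is below $\varepsilon$ with probability of order $\varepsilon^{2\mu}$. The expected rate of spending at time $\tau$ before the vote diverges like $\tau^{\mu-1}$ if $\mu<1$ and stays bounded otherwise. Without interference, $\mu=1/2$. With interference, every positive value occurs, even when only one player has all-or-nothing preferences. In particular, high stakes can extinguish the arms race.

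## I. Introduction

An election converts an arbitrarily small lead into a complete transfer of power. Dewhurst, Danforth, and Dodds [1] modeled the resulting incentives by a game in which one country, Red, pays to move a poll and another, Blue, pays to resist. Each may also gain from the other's expenditure. In their simulations, a jump in either final cost made both control policies grow sharply just before the vote. They described the growth as superexponential and concluded that one all-or-nothing player is enough to start an arms race. They did not derive a growth law.

Related games appear in the theory of dynamic contests [2]. The closest work is that of Ryvkin [3], who found the Markov perfect equilibrium of a Brownian contest with a deadline. He showed that effort is concentrated near ties and that total expected effort need not increase with the prize. When neither player gains from the other's spending, equilibria are known to exist for bounded Hölder payoffs [4] and, by recent work of Wang, for all bounded payoffs, with uniqueness for two-valued ones [5]. Empirical work, meanwhile, detects manipulation by looking for a jump in the density of outcomes at a threshold [6]. We know of no work that determines the distribution of very narrow victories in such a game, or relates it to the growth of spending.

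We ask how often an election contested by Red and Blue is still undecided at the last moment. The answer is a power law whose exponent depends on the parameters of the game. Exponents of this type are familiar for Brownian motion between square-root boundaries [7, 8], and we borrow the passage to logarithmic time from that setting. For the regular equilibria defined below, we show that the same exponent fixes the frequency of close results, the frequency of late ties, and the growth of the control policies (Theorem 1). Some stakes make close results anomalously rare if and only if the product of the two coupling parameters is less than one (Theorem 2).

We then apply the theory to two families with equal couplings. With one all-or-nothing player, the exponent takes every positive value, so the arms race of [1] occurs for some parameters and fails for others (Theorem 3). With equal and opposite stakes and coupling below one, sufficiently high stakes always extinguish it (Theorem 4). We close with the limitations of these results.

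## II. Theory

### A. Election interference model

As in [1], the latent poll evolves by
$$dX_t=(u_R+u_B)\,dt+\sigma\,dW_t,\qquad X_0=x_0,$$
and player $i\in\{R,B\}$ minimizes
$$\mathbb E\Big[\Phi_i(X_T)+\int_0^T\big(u_i^2-\lambda_i u_{\neg i}^2\big)\,dt\Big].$$
Here $\neg i$ is the other player and $\lambda_i\ge0$ are the couplings. We call $|u_i|$ the effort and $u_i^2$ the rate of spending. Dividing $X$ and $u$ by $\sigma$, and costs by $\sigma^2$, we set $\sigma=1$.

We take final conditions
$$\Phi(x)=(\Phi_R,\Phi_B)(x)=2a\,\Theta(x)+2\ell(x),\tag{1}$$
where $\Theta$ is the Heaviside function, $\ell:\mathbb R\to\mathbb R^2$ is Lipschitz, and $a=(a_R,a_B)\neq0$. We call $a$ the *stakes*. In the original units, $a_i$ is the jump of $\Phi_i$ divided by $2\sigma^2$. The game is *pure* if $\ell$ is constant. Player $i$ is *engaged* unless $a_i=\lambda_i=0$.

With $\tau=T-t$, the Hamilton–Jacobi–Bellman system of [1] for $V=(V_R,V_B)$ is
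$$V_\tau=\tfrac12V_{xx}-\tfrac14h(V_x),\qquad V|_{\tau=0}=\Phi,\qquad u=-\tfrac12V_x,\tag{2}$$
where
$$h(p,q)=\big(p^2+2pq+\lambda_Rq^2,\;\; q^2+2pq+\lambda_Bp^2\big).$$

### B. Subgame-perfect Nash equilibria

#### 1. Scale-invariant value functions

Let $N$ and $n$ be the standard normal distribution function and density. Without interference, the poll ends above zero with probability $\xi=N(x/\sqrt\tau)$, and $\xi_\tau=\frac12\xi_{xx}$. Hence $V=2v(\xi)$ solves (2) with $\ell=0$ when
$$\ddot v=h(\dot v)\ \text{ on }[0,1],\qquad v(0)=0,\qquad v(1)=a.\tag{3}$$
Dots denote derivatives in $\xi$. We call a smooth solution of (3) a *profile* and write $\dot v=(p,q)$. For zero couplings, this representation of the equilibrium is known; see [3] and [5, Lemma 2.3].

**Lemma 1.** *There is at most one profile. If it exists, then $\dot v$ never vanishes, some constant vector $c$ is nowhere parallel to $\dot v$, and $\dot v_i\not\equiv0$ exactly when player $i$ is engaged.*

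*Proof.* Zero is a rest point of $\dot z=h(z)$ and $a\ne0$, so $\dot v$ never vanishes. The cubic form $\det(z,h(z))$ has a real zero $e\neq0$, and the line $\mathbb Re$ is invariant under $\dot z=h(z)$. Choose linear coordinates $(v_1,v_2)$ in which $e=(0,1)$. Then $\dot v_1$ vanishes everywhere if $a_1=0$ and nowhere if $a_1\neq0$.

If $a_1=0$, take $c=(1,0)$. We have $\ddot v_2=\beta\dot v_2^2$ for a constant $\beta$. Thus $e^{-\beta v_2}$, or $v_2$ itself when $\beta=0$, is affine and is fixed by its endpoint values.

If $a_1\ne0$, take $c=e$ and use $v_1$ as the independent variable. With $k=\dot v_2/\dot v_1$, Eq. (3) is equivalent to
$$\frac{dk}{dv_1}=h_2(1,k)-k\,h_1(1,k),\qquad\int_0^{a_1}k\,dv_1=a_2,\tag{4}$$
together with
$$\frac{d\log|\dot v_1|}{dv_1}=h_1(1,k),\qquad\int_0^{a_1}\frac{dv_1}{\dot v_1}=1.\tag{5}$$
Distinct solutions of a scalar equation do not cross, so (4) has at most one solution. Any such solution determines exactly one profile through (5).

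Finally, if $q\equiv0$, then $a_B=0$ and $0=\dot q=\lambda_Bp^2$, so $\lambda_B=0$. Conversely, if $\lambda_B=0$, then $\dot q=(q+2p)q$. Hence $q$ has the sign of $a_B$ everywhere, and vanishes if $a_B$ does. The argument for Red is the same. ∎

#### 2. General final conditions

Suppose that the profile exists. We call a classical solution of (2) on $0<\tau\le T$ *regular* if
$$V=2v(\xi)+2w,$$
where $w_x$ is bounded and $w$ extends continuously to $\tau=0$ with value $\ell$.

**Proposition 1.** *Suppose that the profile exists. For each $T$ there is at most one regular solution. There is one for all sufficiently small $T$, and for all $T$ in a pure game. The policies of any regular solution form a Nash equilibrium from every initial time and state, against all progressively measurable deviations with $\mathbb E\int u_i^2\,dt<\infty$. In this equilibrium $X_T\neq0$ almost surely.*

The proof is in Appendix A. We call these equilibria regular.

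### C. The endgame exponent

#### 1. The rescaled electoral process

We measure the lead in units of the remaining uncertainty and use logarithmic time:
$$Y_s=X_t/\sqrt\tau,\qquad s=\log(T/\tau).$$
In a regular equilibrium,
$$u=-\tau^{-1/2}\,\dot v(N(Y))\,n(Y)-w_x.\tag{6}$$
Put $S=v_R+v_B$. Itô's formula gives
$$dY=[b(Y)+\epsilon_s]\,ds+dB_s,\qquad b(y)=\frac y2-\dot S(N(y))\,n(y).\tag{7}$$
Here $B$ is a Brownian motion, and $\epsilon_s$ is a function of $(s,Y_s)$ with $|\epsilon_s|\le Ce^{-s/2}$.

Define the quadratic form
$$Q(p,q)=\lambda_Bp^2+2pq+\lambda_Rq^2 .$$
Adding the two components of (3) gives $\ddot S-\dot S^2=Q(\dot v)$. The Schrödinger operator $-\frac12\partial_y^2+\frac12(b^2+b')$ associated with the drift $b$ is therefore
$$H=-\frac12\frac{d^2}{dy^2}+\frac{y^2}8+\frac14-\frac12\,n(y)^2\,Q\big(\dot v(N(y))\big).\tag{8}$$
The first three terms form a harmonic oscillator $H_0$ with ground state $\sqrt n$ and energy $1/2$. The last term is bounded. Thus $H$ has a simple lowest eigenvalue $\mu$ on $L^2(\mathbb R)$, with a positive normalized eigenfunction $\psi$. We call $\mu$ the *endgame exponent*. It depends only on the stakes and couplings, and not on $\ell$, $T$, or $x_0$.

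Set
$$m(y)=\exp\int_0^yb=e^{y^2/4-S(N(y))+S(1/2)},\qquad\phi=\psi/m .$$
Then
$$\tfrac12\phi''+b\phi'=-\mu\phi,\qquad \mu=\min_f\frac{\frac12\int m^2(f')^2}{\int m^2f^2},\tag{9}$$
where the minimum is over $f$ with $0<\int m^2f^2<\infty$ and is attained at $\phi$. Since $m\notin L^2$, the function $\phi$ is not constant, so $\mu>0$.

#### 2. Scaling laws

**Theorem 1.** *In every regular equilibrium, from every initial poll $x_0$, the following hold with positive constants as $\varepsilon,\tau\to0$.*

*(a) Close results:* $\;\mathbb P(0<\pm X_T<\varepsilon)\sim c_\pm\,\varepsilon^{2\mu}$.

*(b) Late ties:* $\;\mathbb P\big(X_t=0\text{ for some }t\in[T-\tau,T]\big)\sim c_0\,\tau^{\mu}$.

*(c) Control policies: let $r\ge1$ and let player $i$ be engaged. If $r>2\mu$, or if the game is pure, then*
$$\mathbb E\,|u_i(T-\tau)|^r\sim c_{i,r}\,\tau^{\mu-r/2}.$$
*If $r\le2\mu$, this moment stays bounded. A player who is not engaged has a bounded policy.*

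*Proof.* **Step 1: tails of the ground state.** We claim that
$$\psi'/\psi=-y/2+O(1).\tag{10}$$
Put $\delta=-\psi'/\psi-y/2$. Since $\psi''=(y^2/4+O(1))\psi$, we have $\delta'=\delta(\delta+y)+O(1)$. For large $y$, the function $\psi$ is convex and square integrable, hence decreasing, so $\delta\ge-y/2$.

If $\delta\ge1$ at some large $y$, then $\delta'\ge\delta^2$ from there on, and $\delta$ blows up at a finite point. If $\delta\le-1$ at some large $y$, then $\delta'\le\delta$ from there on, which contradicts $\delta\ge-y/2$. Neither is possible. The same argument applies as $y\to-\infty$, proving (10). It follows that
$$\phi'/\phi=-y+O(1),\qquad 1/\phi\le Ce^{y^2/2+C|y|}.\tag{11}$$

**Step 2: a limit theorem.** Suppose that $0\le g_s(y)\le Ce^{-y^2/4}$ and that $g_s\to g$ pointwise. We show that
$$e^{\mu s}\,\mathbb E\,g_s(Y_s)\longrightarrow\Lambda\int g\,\psi\,m\,dy,\tag{12}$$
where $\Lambda\in(0,\infty)$ does not depend on $g$.

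We use Doob's ground state transform. Let $\tilde{\mathbb P}$ be the law of $dY=(\psi'/\psi)(Y)\,ds+d\tilde B$, started at the same point. This diffusion has invariant probability density $\psi^2$, and it converges to it in total variation from every initial law [9, Sec. V.54]. By (10), it stays within a deterministic distance of the process $dO=-\frac12O\,ds+d\tilde B$ with $O_0=Y_0$. That process is Gaussian, with bounded mean and variance at most one. Hence
$$\sup_s\tilde{\mathbb E}\,e^{\vartheta Y_s^2}<\infty\qquad\text{for all }\vartheta<\tfrac12.\tag{13}$$

Both drifts grow at most linearly, so Girsanov's theorem applies on $[0,s]$. Combining it with Itô's formula for $\log\phi(Y)$ and (9), we obtain
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}\bigg|_{\mathcal F_s}=e^{-\mu s}\frac{\phi(Y_0)}{\phi(Y_s)}Z_s,$$
where
$$\log Z_s=\int_0^s\epsilon\,d\tilde B-\frac12\int_0^s\epsilon^2\,ds'+\int_0^s\epsilon\,\frac{\phi'}{\phi}(Y)\,ds'.$$
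The stochastic integral has quadratic variation bounded uniformly in $s$. By (11), the last integral is dominated by $C\int_0^\infty e^{-s/2}(1+|Y_s|)\,ds$, which has all exponential moments by Jensen's inequality and (13). Therefore $Z_s$ converges to a positive limit $Z_\infty$, almost surely and in every $L^j(\tilde{\mathbb P})$ with $j<\infty$.

With $G_s=g_s/\phi$, the left side of (12) equals $\phi(Y_0)\,\tilde{\mathbb E}[Z_sG_s(Y_s)]$. By (11) we have $G_s\le Ce^{y^2/3}$, so $G_s(Y_s)$ is bounded in $L^{4/3}$ by (13). Hölder's inequality then lets us replace $Z_s$ by $Z_{s_0}$, with an error that is uniformly small for $s\ge s_0$ when $s_0$ is large.

Weighting by $Z_{s_0}$ changes the law of $Y_{s_0}$ but not the later dynamics. Convergence in total variation and uniform integrability therefore give
$$\tilde{\mathbb E}[Z_{s_0}G_s(Y_s)]\to\tilde{\mathbb E}[Z_{s_0}]\int (g/\phi)\,\psi^2\,dy .$$
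Letting $s_0\to\infty$ proves (12), with $\Lambda=\phi(Y_0)\,\tilde{\mathbb E}Z_\infty$.

**Step 3: the three observables.** Recall that $e^{-\mu s}=(\tau/T)^\mu$. For (a), put $\tau=\varepsilon^2$. For both (a) and (b), let $g_s(y)$ be the probability of the event given $Y_s=y$.

The event is a fixed event for the rescaled path $\hat X_{t'}=X_{T-\tau+t'\tau}/\sqrt\tau$, $0\le t'\le1$, which starts at $y$. The drift of $\hat X$ is that of the pure game with horizon one, plus a term bounded by $C\sqrt\tau$. By Girsanov's theorem, $g_s(y)$ converges to the corresponding probability $g(y)$ in that pure game.

The drift is at most $C(1-t')^{-1/2}$, so $\hat X$ stays within a fixed distance of a Brownian motion started at $y$. This gives $g_s(y)\le Ce^{-y^2/4}$. Moreover $g>0$. Indeed, up to any time $t'<1$ the law of the path is equivalent to Wiener measure, and the remaining drift moves it by at most $2C\sqrt{1-t'}$. Now (12) gives (a) and (b).

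For (c), apply (12) with $g_s=g=|\dot v_i(N)\,n|^r$. By Lemma 1, this function is not identically zero exactly when player $i$ is engaged. This gives the stated asymptotics for the first term of (6). The second term is bounded, and vanishes in a pure game. Minkowski's inequality completes the proof. ∎

Without interference, (a) and (b) hold with $\mu=1/2$. For a race that starts tied, (b) is then the tail of Lévy's arcsine law. Relative to this benchmark, a pure game has three regimes, separated by $\mu=1/2$ and $\mu=1$.

| Exponent | Close results | Mean effort (engaged player) | Mean rate of spending (engaged player) |
|---|---|---|---|
| $\mu<1/2$ | anomalously common | diverges | diverges |
| $1/2<\mu<1$ | anomalously rare | tends to zero | diverges |
| $\mu>1$ | anomalously rare | tends to zero | tends to zero |

Since $X_T\ne0$ almost surely, Eq. (6) shows that almost every realization of each policy is bounded. The divergences come entirely from the few elections that remain close.

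#### 3. Dependence of the exponent on parameters

**Theorem 2.**

*(a) For fixed couplings, the profile exists for all sufficiently small stakes, and*
$$\mu=\frac12-\frac{\lambda_Ba_R^2+2a_Ra_B+\lambda_Ra_B^2}{4\sqrt3\,\pi}+O(|a|^3).$$

*(b) Stakes with $\mu>1/2$ exist if and only if $\lambda_R\lambda_B<1$. If $\lambda_R\lambda_B\ge1$ and the profile exists, then $\mu<1/2$ when $Q(a)\neq0$, and $\mu=1/2$ when $Q(a)=0$.*

*(c) If $\lambda_R=\lambda_B=0$, then for every profile $\mu-\frac12$ has the sign of $-a_Ra_B$.*

*Proof.* (a) For solutions of $\ddot v=h(\dot v)$ with $v(0)=0$, the map $\dot v(0)\mapsto v(1)$ is smooth near zero, and its derivative there is the identity. The inverse function theorem gives a profile with $\dot v=a+O(|a|^2)$ uniformly. First-order perturbation theory for the simple ground state of $H_0$ gives
$$\mu=\tfrac12-\tfrac12Q(a)\int n^3\,dy+O(|a|^3),\qquad\int n^3\,dy=\frac1{2\sqrt3\,\pi}.$$

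(b) If $\lambda_R\lambda_B<1$, then $Q$ takes negative values, and (a) applies. For the other cases, recall that the ground state energy is strictly monotone in the potential. If $\lambda_R\lambda_B>1$, then $Q$ is positive definite, so $\mu<1/2$.

If $\lambda_R\lambda_B=1$, then $Q=L^2$ with $L(p,q)=\sqrt{\lambda_B}\,p+\sqrt{\lambda_R}\,q$. Equation (3) gives $\frac d{d\xi}L(\dot v)=2\dot S\,L(\dot v)$. Thus $L(\dot v)$ vanishes everywhere or nowhere, according as its integral $L(a)$ is zero or not.

(c) Here $Q=2pq$. By the proof of Lemma 1, $p$ and $q$ have the signs of $a_R$ and $a_B$. ∎

The threshold $\lambda_R\lambda_B=1$ has the same form as the stability boundary in Richardson's model of arms races [10]. Above it, both players' mean efforts diverge in every regular equilibrium. This agrees qualitatively with the simulations in [1, Fig. 6], which use $\lambda_R=\lambda_B=3$.

## III. Application

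We now take equal couplings $\lambda_R=\lambda_B=\lambda\le1$ and let the stakes grow. With $D=v_R-v_B$, Eq. (3) becomes
$$\ddot S=\frac{3+\lambda}2\dot S^2-\frac{1-\lambda}2\dot D^2,\qquad\ddot D=(1-\lambda)\dot S\dot D.\tag{14}$$
We may use $(v_1,v_2)=(D,S)$ in (4) and (5). With $k=\dot S/\dot D$, this gives
$$\frac{dk}{dD}=\frac{1+3\lambda}2k^2-\frac{1-\lambda}2,\qquad\frac{d\log|\dot D|}{dD}=(1-\lambda)k.\tag{15}$$
For $\lambda<1$ we write
$$\kappa=\sqrt{\frac{1-\lambda}{1+3\lambda}},\qquad\gamma=\frac{(1+3\lambda)\kappa}2 .$$

### A. One all-or-nothing player

Suppose that only Red's final cost jumps. This is the situation emphasized in [1]. If $\lambda=0$, Blue is not engaged and its policy is bounded. If $\lambda>0$ and the stakes are small, Theorem 2(a) gives $\mu<1/2$, so both players join the arms race. At high stakes the outcome depends sharply on $\lambda$.

**Theorem 3.** *Let $\lambda_R=\lambda_B=\lambda\in(0,1]$ and $a=(A,0)$. The profile exists for every $A>0$. If $\lambda=1$, then $\mu=O(1/A)$ as $A\to\infty$. If $\lambda<1$, then*
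$$\liminf_{A\to\infty}\mu\;\ge\;\frac38+\frac18\log\frac{2\lambda}{\pi(1-\lambda)^2},\tag{16}$$
*and this bound exceeds one for $0.94\le\lambda<1$. Every positive number is the exponent of some game in this family.*

*Proof.* First let $\lambda=1$. Equation (14) is solved by
$$D=A\xi,\qquad e^{-2S}=1-\xi+e^{-2A}\xi .$$
Thus $m^2$ is proportional to $e^{y^2/2}(1-N+e^{-2A}N)$. Since $1-N(y)\sim n(y)/y$, this function varies by at most a bounded factor on $[\frac12\sqrt A,\sqrt A]$ as $A\to\infty$. A sine arch supported on that interval, inserted in (9), gives $\mu\le C/A$.

Now let $\lambda<1$. For each $D_0>A$, the function
$$k=\kappa\coth\big(\gamma(D_0-D)\big)$$
solves the first equation of (15) on $[0,A]$. As $D_0$ increases, $\int_0^Ak\,dD$ decreases strictly from $\infty$ to $\kappa A<A$. Exactly one $D_0$ makes the integral equal to $A$. This gives the profile, which depends continuously on $A$.

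Set
$$\omega=\frac{\ddot S}{\dot S^2}=\frac{3+\lambda}2-\frac{1-\lambda}{2k^2}.$$
Then $Q=(\omega-1)\dot S^2$. Since $k>\kappa$ and $k$ is increasing, $\omega$ is increasing and lies between $1-\lambda$ and $(3+\lambda)/2$. In particular, $\dot S$ is positive and increasing, so $\dot S(1)\ge A$. We also have
$$\frac1{\dot S(\xi)}=\frac1{\dot S(1)}+\int_\xi^1\omega\,d\xi'\;\ge\;(1-\xi)\,\omega(\xi).\tag{17}$$

The function $(\omega-1)/\omega^2$ increases on $(0,2)$, so (17) gives
$$Q\le\frac{\vartheta}{(1-\xi)^2},\qquad\vartheta=\frac{2(1+\lambda)}{(3+\lambda)^2}<\frac14 .$$
The potential in (8) is therefore at least $y^2/8-\frac{\vartheta}{2}\big(n/(1-N)\big)^2$. This lower bound does not depend on $A$, and it tends to $+\infty$ as $|y|\to\infty$.

It remains to find the limit of the potential on bounded sets. By (17), $\dot D\le\dot S/\kappa\le C/(1-\xi)$ uniformly in $A$. Thus $D$ stays bounded on compact subsets of $[0,1)$, while $D_0>A\to\infty$. On these sets $k\to\kappa$ and $\omega\to1-\lambda$ uniformly. Dominated convergence in (17) then gives $1/\dot S\to(1-\lambda)(1-\xi)$. Hence the potential converges locally uniformly to
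$$\frac14+\frac{y^2}8+\frac{\lambda}{2(1-\lambda)^2}\Big(\frac n{1-N}\Big)^2\;\ge\;\frac14+\frac{y^2}8+\frac{\lambda\,e^{-y^2}}{4\pi(1-\lambda)^2}.$$

The eigenvalue $\mu$ is at least the infimum of the potential. For $\beta>0$ and real $z$, we have $z/8+\beta e^{-z}\ge(1+\log8\beta)/8$. This proves (16). For $\lambda\ge0.94$, the argument of the logarithm exceeds $166>e^5$.

Finally, $\mu$ is continuous in $A$, and by Theorem 2(a) it approaches $1/2$ from below as $A\to0$. The games with $\lambda=1$ therefore realize every value in $(0,1/2)$. The right side of (16) is unbounded as $\lambda\uparrow1$, so the games with $\lambda<1$ realize every value in $[1/2,\infty)$. ∎

Consider the pure game at high stakes. For $\lambda=1$, both mean rates of spending diverge almost as fast as $1/\tau$. For a fixed $\lambda$ slightly below one, both tend to zero.

### B. Two opposed players

Suppose next that the players back different candidates and have equal stakes. For $\lambda=0$, the pure game is a symmetric contest with a deadline, of the kind studied in [3].

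**Theorem 4.** *Let $\lambda_R=\lambda_B=\lambda\in[0,1)$ and $a=(A,-A)$. For every $A>0$, the profile exists and $\mu>1/2$. For all sufficiently large $A$, we have $\mu>1$. If $\lambda=0$, then $\mu\to1$ as $A\to\infty$, so the exponent is not monotone in the stakes.*

*Proof.* Here $D$ runs over $[0,2A]$, and (4) requires $\int k\,dD=0$. Put $\theta=\gamma(D-A)$ and $\alpha=2\kappa^2$. Equation (15) gives the profile in the form
$$k=-\kappa\tanh\theta,\qquad\dot D\propto\cosh^{-\alpha}\theta,\qquad\Psi:=e^{S(1/2)-S}=\cosh^{2/(1+3\lambda)}\theta .$$
Consequently
$$-Q=\frac{1-\lambda}2\,\dot D^2\Big(1-\frac{1+\lambda}{1+3\lambda}\tanh^2\theta\Big)>0,\tag{18}$$
and so $\mu>1/2$.

Let $\eta=\xi-\frac12$. Integrating $d\xi=dD/\dot D$ gives
$$2\eta=\frac{\int_0^\theta\cosh^\alpha}{\int_0^{\gamma A}\cosh^\alpha},\qquad\eta\dot D=\rho(\theta):=\frac{\int_0^\theta\cosh^\alpha}{\gamma\cosh^\alpha\theta}.$$
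For fixed $\eta>0$, the first formula shows that $\theta\to\infty$ as $A\to\infty$. The function $\rho$ does not depend on $A$, is bounded, and tends to $1/(\gamma\alpha)$ as $\theta\to\infty$. For fixed $\eta_0\in(0,\frac12)$, it follows that
$$\int_0^{\eta_0}\eta\,|Q|\,\Psi\,d\eta=\frac{1-\lambda}{2\gamma}\int_0^{\theta(\eta_0)}\rho\,\Big(1-\frac{1+\lambda}{1+3\lambda}\tanh^2\theta\Big)\Psi\,d\theta\;\longrightarrow\;\infty.\tag{19}$$
Indeed, the last two factors in the integrand multiply to one if $\lambda=0$, and each has a positive lower bound if $\lambda>0$.

We compare $\psi$ with $\psi_1=ye^{-y^2/4}$, which satisfies $H_0\psi_1=\psi_1$. The potential is even, so $\psi$ is even. Integrating $\psi_1H\psi-\psi H_0\psi_1$ over $(0,\infty)$ gives
$$2(\mu-1)\int_0^\infty\psi\psi_1\,dy=\int_0^\infty n^2|Q|\,\psi\psi_1\,dy-\psi(0).\tag{20}$$

Suppose that $\mu\le1$. By (9), $(m^2\phi')'=-2\mu m^2\phi$, and $\phi'(0)=0$. Thus $\phi$ decreases on $y>0$, while $m=e^{y^2/4}\Psi$ increases. Therefore $-\phi'(y)\le2y\,\phi(0)$, and $\phi\ge\frac34\psi(0)$ on $[0,\frac12]$.

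On this interval $y\,n(y)\ge\eta/2$. We also have $\psi\psi_1=y\Psi\phi$ and $d\eta=n\,dy$. The right side of (20) is therefore at least
$$\psi(0)\Big[\frac38\int_0^{\eta_0}\eta\,|Q|\,\Psi\,d\eta-1\Big],\qquad\eta_0=N(\tfrac12)-\tfrac12 .$$
By (19), this is positive for large $A$, which contradicts $\mu\le1$.

Finally, let $\lambda=0$. Then (18) reads $|Q|=\rho^2/(2\eta^2\cosh^2\theta)$, which tends to zero uniformly on compact subsets of $y>0$. Using test functions supported there, we find that $\limsup\mu$ is at most the Dirichlet ground state energy of $H_0$ on $(0,\infty)$. That energy is one, with eigenfunction $\psi_1$. ∎

## IV. Discussion and conclusion

In a regular equilibrium, the final arms race and the frequency of close elections are governed by one exponent. Expected spending diverges exactly when $\mathbb P(|X_T|<\varepsilon)/\varepsilon^2\to\infty$. Expected effort diverges exactly when $\mathbb P(|X_T|<\varepsilon)/\varepsilon\to\infty$. Within the model, the distribution of public results thus determines the growth exponents of secret operations. The logistic map from $X_T$ to vote share used in [1] does not change these exponents.

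An exponent other than $1/2$ requires two players who respond to the poll. If one of them commits to a fixed path, the other's optimal policy reweights a Gaussian law of $X_T$ by $e^{-\Phi_i/2\sigma^2}$ [11]. The density then has an ordinary jump, which is what the test in [6] looks for. By contrast, the pure games of Theorem 4, started from a tie, have a symmetric distribution of margins. Comparing the two sides of the threshold reveals nothing, although close results are anomalously rare on both.

Our results have several limitations. We treat a single jump, so we do not cover the two-threshold final condition of [1]. Its quadratic final conditions are covered only after they are continued linearly outside a bounded interval. For games that are not pure, we construct the equilibrium only for short horizons, although Theorem 1 holds for any horizon on which it exists. The profile can also fail to exist: for $\lambda>1$, solutions of (15) blow up on long enough intervals. Finally, we have not excluded equilibria that are not regular. For pure games with zero couplings, Wang's uniqueness theorem [5, Theorem 1.3] excludes them among controls of bounded mean oscillation.

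Real polls are noisy and intermittent, which should cut off the power laws at small margins. Determining that cutoff would be a necessary step before estimating $\mu$ from election returns.

## Appendix A: Construction of regular equilibria

We prove Proposition 1. Let $M(\xi)$ be one half of the Jacobian matrix of $h$ at $\dot v(\xi)$. Substituting $V=2v(\xi)+2w$ in (2) gives
$$w_\tau=\tfrac12w_{xx}-\xi_xMw_x-\tfrac12h(w_x),\qquad w|_{\tau=0}=\ell.\tag{A1}$$
In a pure game, $w=\ell$ is a solution. In general, the coefficient $\xi_x=O(\tau^{-1/2})$ is too singular to be treated as a small perturbation, and we remove it by a change of frame.

**A linear estimate.** Let $F$ be continuous with $|F|\le F_0\,\tau^{-1/2}$. We claim that
$$\zeta_\tau=\tfrac12\zeta_{xx}-\xi_xM\zeta_x+F,\qquad\zeta|_{\tau=0}=0,\tag{A2}$$
has exactly one solution, in the sense of Duhamel's formula, with bounded $\zeta_x$. We also claim that $|\zeta_x|\le CF_0$, where $C$ depends only on the profile. Any such solution is $O(\sqrt\tau)$ uniformly in $x$.

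Since $\ddot v=M\dot v$ and $\dot v\ne0$, there is an invertible matrix $P(\xi)$ with $\dot P=MP$ and first column $\dot v$. This is the usual parallel frame if (3) is viewed as a geodesic equation. Put $\zeta=P(\xi)z$. The first-order terms cancel, leaving
$$z_\tau=\tfrac12z_{xx}+\tfrac12\xi_x^2Kz+P^{-1}F,\qquad K=P^{-1}(\ddot P-2M\dot P).\tag{A3}$$
Differentiating (3) gives $\dddot v=2M\ddot v$, so the first column of $K$ vanishes. Hence $z_2$ satisfies a scalar equation with potential $\frac12\xi_x^2K_{22}$, and $z_1$ satisfies a heat equation forced by $z_2$ and $F$.

Let $c$ be the vector from Lemma 1. The constant $\zeta=c$ satisfies the differential equation in (A2) with $F=0$. Therefore
$$\beta(\xi)=(P^{-1}c)_2=\det(\dot v,c)/\det P$$
solves the homogeneous scalar equation. After changing the sign of $c$ if necessary, $\beta$ is positive on $[0,1]$.

Between any two positive times the potential is bounded, so the scalar evolution preserves order. Comparison with multiples of $\beta$ bounds its norm on $L^\infty$ by $\max\beta/\min\beta$, uniformly in the two times. Duhamel's formula now gives a unique $z_2$ that tends uniformly to zero as $\tau\to0$, and $|z_2|\le CF_0\sqrt\tau$.

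The last two terms of (A3) are thus bounded by $CF_0\tau^{-1/2}$. This determines $z_1$, and the heat kernel gives
$$|z|\le CF_0\sqrt\tau,\qquad|z_x|\le CF_0\int_0^\tau\frac{d\tau'}{\sqrt{\tau'(\tau-\tau')}}=\pi CF_0 .$$
Since $\zeta_x=Pz_x+\xi_x\dot Pz$, the claims follow.

**Existence and uniqueness.** Let $w^0$ solve $w^0_\tau=\frac12w^0_{xx}$ with initial value $\ell$, so that $w^0_x$ is bounded. Then $w=w^0+\zeta$ solves (A1) when $\zeta$ solves (A2) with
$$F=-\xi_xMw^0_x-\tfrac12h(w^0_x+\zeta_x).$$
The first term contributes a fixed amount to $F_0$. For $\zeta_x$ in a ball of bounded continuous functions, the second contributes $O(\sqrt T)$, with Lipschitz constant $O(\sqrt T)$. The linear estimate therefore gives a contraction on a suitable ball when $T$ is small. The fixed point is classical for $\tau>0$ by interior parabolic regularity.

The difference $\zeta$ of two regular solutions solves (A2) with $|F|\le C|\zeta_x|$. By the linear estimate, it vanishes for small $\tau$. After that time all coefficients are bounded, and Gronwall's inequality shows that it remains zero.

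**Verification.** Write $u^*=-\frac12V_x$. Then $|u^*|\le C(1+\xi_x)$. This is bounded away from $\tau=0$ and is $O(\tau^{-1/2})$ near it, so the equilibrium poll is well defined up to time $T$.

Let player $i$ use a control $u$ with $\mathbb E\int u^2\,dt<\infty$, while the opponent keeps the feedback $u^*_{\neg i}$. Along the poll,
$$d\xi=\xi_x\big[(u+u^*_{\neg i})\,dt+dW\big].$$
For a large constant $j$, the drift of $e^{j\xi}$ satisfies
$$e^{j\xi}\Big[\tfrac12j^2\xi_x^2+j\,\xi_x(u+u^*_{\neg i})\Big]\ge\xi_x^2-C(1+u^2).$$
Since $0\le\xi\le1$, we obtain $\mathbb E\int\xi_x^2\,dt<\infty$. When both players use their feedbacks, the same computation gives the lower bound $\xi_x^2-C$. The equilibrium policies are therefore themselves admissible.

In both cases the drift of $X$ is square integrable. Its law is then absolutely continuous with respect to Wiener measure [12, Ch. 7], so $X_T\neq0$ almost surely. It follows that $V_i\to\Phi_i(X_T)$ along the poll as $t\to T$, dominated by the integrable variable $C(1+\sup_t|X_t|)$. Itô's formula and (2) now show that player $i$'s expected cost from $(t,x)$ is
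$$V_i(t,x)+\mathbb E\int_t^T\big(u-u_i^*(t',X_{t'})\big)^2dt'.$$
This is minimized by $u=u_i^*$. ∎
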